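# How Many Latent Variables Can Heterogeneous Variances Identify? An Asymptotically Sharp Cubic Bound for Generic Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal model with latent variables can sometimes be recovered from covariances alone, if its noise variances change across domains. With $n$ observed variables, the theorem of Adams, Hansen and Zhang allows $2n-2$ noise terms, and generic results from source separation allow $\binom n2$. These results recover the mixing matrix without using sparsity. We ask how far one can go when sparsity is used from the start. We consider acyclic models with generic weights, and require every candidate model to have a full-rank matrix of noise variances and nonzero, non-proportional mixing columns. When the number of latent variables is given, the largest number for which the true model can be the unique sparsest candidate is $(\tfrac12-o(1))n^3$. When the number is unknown and only edges are counted, the largest number is still of order $n^3$. The identified latent variables can therefore far outnumber the entries of a covariance matrix.

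## 1 Introduction

Measured variables are often driven by hidden ones, which may in turn cause each other. For linear models, Adams et al. [1] identify such structure in two stages. First, the mixing matrix from the noise terms to the $n$ observed variables is recovered, using non-Gaussian noise or noise variances that differ across domains. Second, the adjacency matrix is recovered as the sparsest one that generates this mixing matrix.

With non-Gaussian noise, the first stage places no limit on the number $p$ of noise terms [2]. With heterogeneous variances, Theorem 1 of [1] requires $p\le 2n-2$, and its authors suggest that this may not be needed. For a generic unstructured mixing matrix, the bound can be raised to $\binom n2$ and essentially no further [3, 4]. A quadratic limit seems natural, because all the covariance matrices lie in a space of dimension $\binom{n+1}2$, however many domains there are.

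We show that the limit for the causal model is cubic. A latent variable can be identified even when its noise cannot be separated from the other noise terms. Suppose that three latent variables affect $X_1$ and $X_2$ through a common latent mediator. Their effects on $(X_1,X_2)$ are then proportional, and describing them takes five edges with the mediator and six without it. About $n^2/2$ mixing columns can be recovered directly, and each has $n$ entries. We construct graphs in which there is one identified mediator for almost every one of these entries.

Our results are for generic weights and for the candidate models defined in Section 2.

- An identified model has at most $n^2(n-1)/2$ latent variables (Theorem 1).
- There are graphs with $n^3/2-O(n^{11/4}\log n)$ latent variables that are identified, together with their weights, when that number is given. The number is itself identified if one minimizes first the number of free weights and then the number of edges (Theorem 2).
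- If only edges are counted and the number of latent variables is unknown, order $n^3$ is still attained (Theorem 3).

## 2 Problem setup

### 2.1 Notation

Let $\mathcal V=\mathcal X\cup\mathcal L$ consist of $n$ observed and $\ell$ latent variables, and let $p=n+\ell$. They satisfy $\mathbf V=\mathbf F\mathbf V+\varepsilon$, where $\mathbf F$ is the weighted adjacency matrix of a directed acyclic graph (DAG) with $\|\mathbf F\|_0$ edges. Write $f_{uc}$ for the weight of $u\to c$, and $m_u\in\mathbb R^n$ for the column of the mixing matrix $\mathbf M_{\mathcal X}=(\mathbf I-\mathbf F)^{-1}_{\mathcal X}$ that belongs to $u$. Then

$$m_u=\mathbb 1[u\in\mathcal X]\,e_u+\sum_{c\in \mathrm{Ch}(u)}f_{uc}\,m_c .$$

For latent $u$, let $C_u=\operatorname{span}\{m_c:c\in\mathrm{Ch}(u)\}$.

We call $\mathbf F$ *irreducible* if its mixing columns are nonzero and pairwise non-proportional. This is the usual way to exclude superfluous latent variables [5, 6], and it forces every latent variable to have at least two children. Since latent scales are arbitrary, the number of *free weights* is

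$$d(\mathbf F)=\|\mathbf F\|_0-\ell\ \ge\ \ell .$$

We call $\mathbf F$ *generic* if its edge weights are algebraically independent over $\mathbb Q$. On any graph, this holds for Lebesgue-almost all weights.

### 2.2 Heterogeneity and identification

In domain $\tau=1,\dots,T$, the noise terms are uncorrelated with variances $\sigma^2_{u\tau}>0$. The observed covariance matrix is

$$\Sigma_\tau=\sum_u\sigma_{u\tau}^2\,m_um_u^\top .$$

We call the $p\times T$ matrix $\mathbf S=(\sigma_{u\tau}^2)$ *heterogeneous* if it has rank $p$. This is the condition used in the proof of Theorem 1 of [1]. Under it, the $\Sigma_\tau$ span

$$W(\mathbf F)=\operatorname{span}\{m_um_u^\top:u\in\mathcal V\}.$$

An *alternative* to $(\mathbf F,\mathbf S)$ is an irreducible acyclic $\mathbf F'$ on the same observed variables, with any number $\ell'$ of latent variables, that produces the same $\Sigma_\tau$ from a heterogeneous variance matrix of its own. As in [1], heterogeneity is thus required of both models, and so $W(\mathbf F')=W(\mathbf F)$. An alternative need not be generic or faithful, and its observed variables may have children. Two models are equal *up to trivialities* if they differ by relabeling and rescaling latent variables.

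**Definition 1.** An irreducible $\mathbf F$ is *identified* for $\mathbf S$ if every alternative with $\ell'=\ell$ and $\|\mathbf F'\|_0\le\|\mathbf F\|_0$ equals $\mathbf F$ up to trivialities. It is *strongly identified* if this holds without the restriction $\ell'=\ell$.

## 3 Necessary conditions for identification

We begin with the reach of the results in [1]. The second stage there needs two graphical conditions.

- *Bottleneck:* for each $u$, $\mathrm{Ch}(u)$ is the unique smallest set meeting all directed paths from $\mathrm{Ch}(u)$ to $\mathcal X$.
- *Strong non-redundancy:* $\mathrm{Ch}(u)\not\subseteq\mathrm{Ch}(w)\cup\{w\}$ whenever $u$ is latent and $w\ne u$.

The heterogeneous first stage also assumes that any $n$ mixing columns are linearly independent. Together, these assumptions leave little room.

**Proposition 1.** *If both graphical conditions hold and any $n$ mixing columns are linearly independent, then $\ell\le1$.*

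*Proof.* The columns of a latent $u$ and its children are dependent, so $|\mathrm{Ch}(u)|\ge n$. Since $\mathcal X$ meets all paths to $\mathcal X$, the bottleneck condition gives $\mathrm{Ch}(u)=\mathcal X$. Two such latent variables would violate non-redundancy. □

The next bound holds for every graph and any number of domains.

**Theorem 1.** *If a generic irreducible $\mathbf F$ is identified for some heterogeneous $\mathbf S$, then $\ell\le d(\mathbf F)\le n^2(n-1)/2$.*

Strong identification for all variance matrices forces a smaller constant, whatever the weights.

**Proposition 2.** *If an irreducible $\mathbf F$ is strongly identified for every heterogeneous $\mathbf S$, then $\ell\le n^3/5+\binom n2$.*

## 4 Identifiable models with cubically many latent variables

Our main result shows that Theorem 1 is asymptotically sharp.

**Theorem 2.** *For all large $n$ there is a DAG with $n$ observed and*

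$$\ell\ \ge\ \tfrac12n^3-O(n^{11/4}\log n)$$

*latent variables such that every generic $\mathbf F$ on it is irreducible and has the following property. For every heterogeneous $\mathbf S$ and every alternative $\mathbf F'$:*

1. *$d(\mathbf F')\ge d(\mathbf F)$;*
2. *if $d(\mathbf F')=d(\mathbf F)$ and $\|\mathbf F'\|_0\le\|\mathbf F\|_0$, then $\mathbf F'$ equals $\mathbf F$ up to trivialities.*

*In particular, $\mathbf F$ is identified.*

The cubic order survives if we count only edges and do not know $\ell$.

**Theorem 3.** *There is $c>0$ such that, for all large $n$, some DAG with $n$ observed and at least $cn^3$ latent variables has the following property. Every generic $\mathbf F$ on it is irreducible, and is strongly identified for every heterogeneous $\mathbf S$.*

Both constructions split the observed variables into blocks. Most latent variables affect only one block. Order $n^2$ *roots* affect many blocks, and their columns are recovered from the covariances between blocks. The rest of the model is then forced, as the cheapest way to generate those columns.

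**Remark.** A model with the same mixing matrix, up to permutation and scaling of columns, is an alternative with $\ell'=\ell$. By Theorem 2 of [1], both families of graphs therefore satisfy the bottleneck and strong non-redundancy conditions. Their noise variances are not identified, since $p>\binom{n+1}2$.

## 5 Relation to existing work

Recovering a mixing matrix from several covariance matrices is a partially symmetric tensor decomposition. Given enough domains, Domanov and De Lathauwer [3] prove generic uniqueness for $p\le\binom n2$. Wang and Seigal [4, Theorems 1.5 and 1.9] show that the span of $p$ generic matrices $m_um_u^\top$ contains no further real rank-one direction when $p\le\binom n2$, and does contain one when $p>\binom n2+1$. These are the closest results that we know. They do not use sparsity, and they do not concern edges among latent variables.

Sparsity has been combined with a single Gaussian covariance matrix, both for source separation [7] and for causal models with hidden variables [8, 9]. Xu et al. [10] use several domains to identify a mixed graph on the observed variables, with confounding represented by bidirected edges. Dai et al. [6] extend the second stage of [1] to a characterization of equivalence, under non-Gaussian noise. We know of no earlier result that identifies a linear causal model with more than order $n^2$ latent variables from heterogeneous variances.

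Our proofs borrow several ideas. Lemma 1 is a linear-algebraic form of a known property of strict gammoids [11]. Lemma 3 adapts the tangent-space proof of the trisecant lemma to structured columns; see [12] for that lemma's use in source separation. Bounding the size of a circuit by a transcendence degree is classical [13, Chapter 5]. Proving uniqueness by examining how a tangent space meets the rank-one tensors is in the spirit of [14].

## 6 Proofs and more details

### 6.1 Proofs of Theorem 1 and Proposition 2

In a causal order, the observed columns form a unit triangular matrix, so their outer squares are linearly independent. Choose $\mathcal B\supseteq\mathcal X$ such that $\{m_um_u^\top:u\in\mathcal B\}$ is a basis of $W(\mathbf F)$. Then $\mathcal B$ contains at most $\binom n2$ latent variables.

*Proof of Theorem 1.* Freeze one outgoing weight of each latent variable, and let the other $d(\mathbf F)$ weights vary near their true values. Let $\Phi$ record the $\binom n2$ free entries of the triangular matrix. Let it also record, for each latent $u\in\mathcal B$, the $n-1$ ratios of the entries of $m_u$ to a fixed nonzero entry. Thus $\Phi$ has at most $n\binom n2$ coordinates.

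A rational function over $\mathbb Q$ that vanishes at generic weights vanishes identically. Hence both $\dim W$ and the rank of the Jacobian of $\Phi$ are constant near $\mathbf F$. If $d(\mathbf F)>n\binom n2$, the constant rank theorem gives a curve through $\mathbf F$ on which $\Phi$ is constant. Along this curve the columns in $\mathcal B$ keep their directions, so $W$ is unchanged.

Keep the variances outside $\mathcal B$ fixed, and solve for those in $\mathcal B$ so as to preserve every $\Sigma_\tau$. The solution is continuous along the curve. Positivity, rank $p$ and irreducibility are open conditions, so all points of the curve near $\mathbf F$ are alternatives on the same graph.

Only finitely many of them equal $\mathbf F$ up to trivialities. Indeed, once a relabeling is chosen, the frozen weights determine the rescaling, working from children to parents. So $\mathbf F$ is not identified. □

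*Proof of Proposition 2.* Suppose the columns of an acyclic $\mathbf F'$ are those of a set $\mathcal B'$ with $\mathcal B\subseteq\mathcal B'\subseteq\mathcal V$. Take a heterogeneous $\mathbf S$ and multiply its rows outside $\mathcal B'$ by a small $\eta>0$. Then $\mathbf F'$ reproduces the covariances with variance matrix $\mathbf S_{\mathcal B'}+O(\eta)$, so it is an alternative. It therefore equals $\mathbf F$ up to trivialities or has more edges.

First take $\mathcal B'=\mathcal B$. The observed columns can be generated by at most $\binom n2$ edges within $\mathcal X$, and each remaining column by at most $n$ edges into $\mathcal X$. Hence $\|\mathbf F\|_0\le(n+1)\binom n2<n^3/2$.

Next take $u\notin\mathcal B$, with $a$ parents and $c\ge2$ children. Bypassing and deleting $u$ preserves the other columns, removes $a+c$ edges, and adds at most $ac$. Hence $ac>a+c$, which implies $a+c\ge5$. Summing degrees gives $5(\ell-\binom n2)\le2\|\mathbf F\|_0<n^3$. □

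### 6.2 Lemmas used in both constructions

A *block graph* is a DAG of the following form.

- The observed variables have no children. They are partitioned into blocks, of which $B_1,\dots,B_K$ are called *main*, with $K\ge4$.
- A *local* latent variable belongs to one main block. It has at least two children, all observed or local variables of that block.
- The other latent variables are *roots* $t=1,\dots,r$. A root has no parents, exactly one child in each main block, and at most one child in every other block.

We write the column of root $t$ as $v_t=\sum_j\rho_{tj}z_{tj}$, where $z_{tj}$ is the column of its child in block $j$ and $\rho_{tj}$ is the edge weight.

From now on $\mathbf F$ is generic on a block graph. We order the variables with the observed ones first and with children before parents. A variable *lies in* a subspace $P$ if its column does. Such a variable is *inner* if it is latent and all its children lie in $P$, and *outer* otherwise.

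**Lemma 1.** *If $P$ is spanned by mixing columns, the columns of its outer variables form a basis of $P$. Consequently $\mathbf F$ is irreducible.*

*Proof.* The outer columns span $P$, by induction along the order. Suppose that an outer $u$ lies in the span $P_0$ of the earlier outer columns. Then $u$ is latent. The space $P_0$ is cut out by linear forms $\phi$ over the field generated by the weights leaving earlier variables. The weights $f_{uc}$ are algebraically independent over that field. So $\sum_cf_{uc}\phi(m_c)=0$ forces every $\phi(m_c)=0$, and $u$ is inner, a contradiction.

The first inner variable of $P$ has at least two outer children. Hence there is no inner variable when $\dim P\le1$, which proves irreducibility. □

If a latent $u$ has exactly two children, we call $\{u\}\cup\mathrm{Ch}(u)$ its *triple*.

**Lemma 2.** *Suppose every latent $u$ has exactly two children or satisfies $\dim C_u\ge3$, and any two triples share at most one variable. If three or more variables lie in a two-dimensional subspace, then there are exactly three, and they form a triple.*

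*Proof.* There are two outer variables, and the first inner variable forms a triple with them. A second inner variable would have both children in that triple. □

We will differentiate identities among real numbers using *derivations*. These are additive maps $\partial:\mathbb R\to\mathbb R$ with $\partial(xy)=x\,\partial y+y\,\partial x$, and we apply them entrywise. They form a real vector space and vanish on $\mathbb Q$. Their values on any algebraically independent set can be prescribed freely [15, Chapter VIII].

For a symmetric matrix $A$, let $\pi(A)$ be the collection of submatrices $A_{B_j\times B_{j'}}$ with $j<j'\le K$. Put

$$P_t=\operatorname{span}\{\pi(z_{tj}z_{tj'}^\top+z_{tj'}z_{tj}^\top):j<j'\le K\},$$

so that $\dim P_t=\binom K2$.

**Lemma 3.** *Let $s\ge2$ be an integer with $2s\le K$ and $s(K-s-1)>n$. Suppose that every nonempty set $R$ of roots satisfies*

$$\dim\sum_{t\in R}P_t\ \ge\ |R|+sK. \tag{1}$$

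*Then, in every alternative, each $v_t$ is proportional to a column, and every other column is supported in a single block.*

*Proof.* Let $Q_t=\pi(v_tv_t^\top)$ and $D_{tj}=\pi(v_tz_{tj}^\top+z_{tj}v_t^\top)$. For a set $I$ of at most $s$ roots, let $D_I=\operatorname{span}\{D_{tj}:t\in I,\ j\le K\}$. We need three facts.

(a) *The $v_t$ with $t\in I$ remain independent when restricted to any $s$ main blocks.* Some maximal minor is a nonzero polynomial in the $\rho_{tj}$, as one sees by giving each root a block of its own.

(b) *If $|I|=s$, then $\dim D_I\ge s(K-s)$.* Consider a vanishing combination of the $D_{tj}$ with $j>s$. Restrict it to rows $B_1\cup\dots\cup B_s$ and columns $B_j$. By (a), all its coefficients with this $j$ vanish.

(c) *The $Q_t$ with $t\notin I$ are independent modulo $D_I$.* Otherwise, take a minimal dependent set $R$ and put $U=D_I+\operatorname{span}\{Q_t:t\in R\}$. Then $\dim U<|R|+sK$. For each $t\in R$, the space $U$ is also spanned without $Q_t$, so it is defined over the field generated by the weights not leaving $t$. The monomials $\rho_{tj}\rho_{tj'}$ are linearly independent over that field. Thus $Q_t\in U$ implies $P_t\subseteq U$, contradicting (1).

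Now let $xx^\top\in W(\mathbf F)$. There are numbers $\lambda_t$ such that $xx^\top-\sum_t\lambda_tv_tv_t^\top$ is block diagonal. In particular,

$$\pi(xx^\top)=\sum_t\lambda_tQ_t. \tag{2}$$

Suppose $\lambda_t\ne0$ on a set $I$ of $s$ roots. For $t\in I$, apply to (2) a derivation that is $1$ on $\rho_{tj}$ and $0$ on all other weights. This gives

$$D_{tj}\in\operatorname{span}\{Q_1,\dots,Q_r\}+\{\pi(xw^\top+wx^\top):w\in\mathbb R^n\}.$$

The space on the right has dimension at most $r+n$. By (b) and (c), it has dimension at least $r-s+s(K-s)>r+n$, a contradiction.

So fewer than $s$ of the $\lambda_t$ are nonzero. Restrict (2) to rows in the first $s$ blocks and columns in the next $s$. By (a), the rank of the right side is the number of nonzero $\lambda_t$, so there is at most one.

If there is none, $x$ is supported in one block. Otherwise the block components satisfy $x_jx_{j'}^\top=\lambda_t(v_t)_j(v_t)_{j'}^\top$ for all $j\ne j'$. Three main blocks give $x_j=c\,(v_t)_j$ with a common $c$ satisfying $c^2=\lambda_t$, and it follows that $x=cv_t$.

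This applies to every column of an alternative. Finally, $\pi(W(\mathbf F))$ has dimension $r$ by (c) with $I=\varnothing$, so all $r$ root directions must occur. □

**The circuit of an alternative.** Let $O$ be the set of observed variables that have children in $\mathbf F'$. Introduce *inputs* $e_1,\dots,e_n$. Identify each $X_i\notin O$ with $e_i$, and give each $X_i\in O$ the extra child $e_i$ with weight $1$. In the second case, $e_i$ has exactly one parent.

Call the other vertices *gates*. There are $\ell'+|O|$ gates and $\|\mathbf F'\|_0+|O|$ edges. Each gate has at least two children, and its column is the weighted sum of theirs. We say that a gate or input *represents* a true variable if their columns are proportional. Under Lemma 3, each root $t$ is represented by one gate, called gate $t$. We call the remaining gates *local*. Descendants of a gate are said to lie *below* it.

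### 6.3 Proofs of Theorem 2 and its associated lemmas

#### 6.3.1 The graph

Put

$$k=\lfloor n^{1/4}/2\rfloor,\qquad b=k+6,\qquad \beta=b+4\lceil2\log_2n\rceil,\qquad K=\lfloor n/\beta\rfloor .$$

Take $K$ main blocks of size $\beta$. Any remaining observed variables are isolated and form singleton blocks.

Each main block has $b$ *working* variables, and its other variables are *tags*. Fix $n^2$ sets of tags such that each contains at least two tags outside any other. To obtain them, use binary codes with two tags for each value of each digit.

**Gadgets.** A gadget is built on the grid $\mathbb Z_k\times\mathbb Z_k$. We call the columns of the grid *files*, to distinguish them from mixing columns. Order row $i$ and file $j$ as

$$(i,i),(i,i+1),\dots,(i,i-1)\qquad\text{and}\qquad(j+1,j),(j+2,j),\dots,(j,j).$$

Thus a position is first in its row exactly when it is last in its file, and first in its file exactly when it is last in its row.

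Initially each position is occupied by a latent *base variable*. Its children are all the working variables of the block and a tag set used by no other base variable.

We then perform $k^2$ steps, acting on all rows in odd steps and on all files in even steps. If a row or file has occupants $x_1,\dots,x_k$, put $u_1=x_1$. For $i=2,\dots,k$, replace $x_i$ by a new latent *chain variable* $u_i$ with

$$\mathrm{Ch}(u_i)=\{u_{i-1},x_i\}.$$

Replaced variables stay in the graph and keep their position as a label. We call $u_k$ an *end*.

The *ports* of a gadget are the entries of the following list. Each observed variable of the block, each base variable and each final occupant is entered twice, and then each end is entered once. The list has length

$$g=2\beta+4k^2+k^3 .$$

Index it by $\mathbb Z_g$ so that ports $0$ and $1$ are the same observed variable.

**Roots.** Put

$$s=2\beta,\qquad K'=K-2\beta\lceil K/g\rceil,\qquad h=\Big\lfloor\Big(b^2\tbinom{K'}2-sK\Big)\Big/g\Big\rfloor .$$

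Place $h$ gadgets in each main block. There are enough tag sets, since $hk^2\le n^2$. Take $r=hg$ roots $(a,i)$, with $1\le a\le h$ and $i\in\mathbb Z_g$. The child of $(a,i)$ in block $j$ is port $i+j$ of the $a$th gadget of that block.

Every chain variable has a parent, because it is either replaced or final. Distinct roots have different children in some block. For different $a$, this holds wherever one of the children is latent. For equal $a$, it holds because $K\ge g$ and no nonzero shift of $\mathbb Z_g$ preserves $\{0,1\}$.

**Size.** We have $K=(16+o(1))k^3$ and $K'=K-O(k)$. Both $bK$ and $kK$ equal $n(1-O(\log n/k))$. Hence $r=\frac12n^2(1-O(\log n/k))$, and the number of chain variables is

$$Kh\,k^3(k-1)=Krk\,(1-O(1/k))=\tfrac12n^3-O(n^{11/4}\log n).$$

**Normalization.** Rescale the local latent variables so that each base variable has weight $1$ on one tag, and

$$m_{u_i}=m_{u_{i-1}}+\alpha_i\,m_{x_i}.$$

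The conclusions of Lemmas 1–3 are unaffected by rescaling. The remaining $d(\mathbf F)+r$ weights are algebraically independent, since together with $\ell-r$ scale factors they generate the original weights.

Let $\mathbb A$ be the field generated by all chain weights $\alpha_i$. At any fixed time, the working coordinates of the occupants of a gadget form a $b\times k^2$ matrix $N$. It is the initial such matrix times an invertible matrix over $\mathbb A$. Therefore:

**(G)** *The entries of $N$ are algebraically independent over $\mathbb A$. This holds jointly for all gadgets, with a time chosen separately in each.*

In particular, any $b$ simultaneous occupants of a gadget have independent columns. Property (G) has two further consequences.

First, *all the weights are rational functions of $v_1,\dots,v_r$.* The base columns can be read from their ports. Inductively, the port of an end supplies a nonzero multiple of $m_{x_1}+\sum_{i\ge2}\alpha_im_{x_i}$, where the $m_{x_i}$ are known and independent. This determines the $\alpha_i$, and finally the $\rho_{tj}$. Thus

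$$\operatorname{trdeg}\mathbb Q(v_1,\dots,v_r)=d(\mathbf F)+r. \tag{3}$$

Second, *Lemma 3 applies.* Its numerical conditions hold for large $n$. If $|R|\le gb^2$, then (1) follows from $\binom K2\ge gb^2+sK$. A larger $R$ contains $b^2$ roots $(a,i)$ with the same $i$. They have latent children in the same $K'$ or more blocks, and these children belong to distinct gadgets. For any two such blocks $j,j'$, the $b^2$ matrices $z_{tj}z_{tj'}^\top$ are independent by (G), since rank-one matrices span $\mathbb R^{b\times b}$. Hence

$$\dim\sum_{t\in R}P_t\ge b^2\tbinom{K'}2\ge r+sK.$$

#### 6.3.2 Intersections of the spaces $C_u$

**Lemma 4.** *Any two triples share at most one variable, and no three triples meet pairwise in three distinct variables.*

*Proof.* Triples from different gadgets are disjoint, so consider one gadget. Call two positions adjacent if they are consecutive in a row or file. No three positions are pairwise adjacent.

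The triple of $u_i$ lies over an adjacent pair. It has one member at position $i-1$ of its row or file, and two successive occupants of position $i$. Two variables at the same position belong to at most one common triple.

Consider different triples over the same pair. They come from steps at least two apart. Every position is renewed in any two consecutive steps, so their members at position $i-1$ differ. They can share a member at position $i$ only if that position is not renewed in the intervening step, which requires $i=k$. In that case position $k-1$ is renewed at every step, so their members there are not successive occupants. In particular, the first assertion holds.

Suppose three triples meet pairwise in distinct variables $x,y,z$. Two of these, say $x$ and $y$, have the same position, and so are successive occupants. The third has a different position, since three occupants cannot be pairwise successive. The triples containing $\{x,z\}$ and $\{y,z\}$ then lie over the same pair and share $z$. By the preceding paragraph, $x$ and $y$ are not successive, a contradiction. □

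By Lemma 2, the only variables lying in $C_u$, for a chain variable $u$, are the three latent variables of its triple.

**Lemma 5.** *Let $u$ be a chain variable and $w\ne u$ a local latent variable. Then $C_u\cap C_w$ is zero, or is spanned by the column of a variable in both $\{u\}\cup\mathrm{Ch}(u)$ and $\{w\}\cup\mathrm{Ch}(w)$.*

*Proof.* Suppose the intersection is nonzero. Apply Lemma 1 to $P=C_u+C_w$, which is supported in one block. Both $u$ and $w$ are inner. There are two cases.

- *$w$ is a chain variable.* Then $\dim P=3$, so no base variable is inner. The first inner variable has two of the outer variables as children. By Lemma 4, the children of the second are the remaining outer variable and a member of the first triple. A third would have one child in each of these triples, outside their intersection, which Lemma 4 excludes. So the two triples are those of $u$ and $w$, and they share a variable.

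- *$w$ is a base variable.* The outer variables are the children of $w$ and at most one further variable $q$. No other base variable is inner, because it has two tags outside $\mathrm{Ch}(w)$. Chain variables have latent children, so the first inner chain variable has children $w$ and $q$. A second would have both children in that triple. Hence $\mathrm{Ch}(u)=\{w,q\}$. Since $m_q\notin C_w$, the intersection is spanned by $m_w$. □

#### 6.3.3 Perturbations in a single direction

Changing one weight of a circuit changes all its columns by multiples of one vector. The next lemma shows that, in a gadget, such a vector must lie in one of the true spaces $C_w$.

Given a derivation $\partial$, say that $u$ *moves* if $\partial m_u\notin\operatorname{span}(m_u)$.

**Lemma 6.** *Fix a gadget, a vector $m$ supported in its block, and a derivation with $\partial m_u\in\operatorname{span}(m_u,m)$ for every port $u$. If some port moves, then:*

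1. *at least two ports move, counted as entries of the list;*
2. *$m\in C_w$ for some latent variable $w$ of the gadget.*

*Proof.* We identify variables with their columns. Observed variables do not move. If a base variable $z$ moves, then both its ports move. Moreover $m\in\operatorname{span}(z,\partial z)\subseteq C_z$, because $C_z$ is a coordinate subspace.

Otherwise, consider the first step that creates a moving variable. We may assume that it acts on rows, since the argument for files is the same. In row $\nu$, the new occupants are $u_{\nu i}=\sum_{l\le i}\alpha_lx_l$, with $\alpha_1=1$. The $x_l$ do not move, so $\partial(\alpha_lx_l)=\gamma_l\alpha_lx_l$ for some numbers $\gamma_l$. With $\mu_{\nu l}=\gamma_l-\gamma_{l+1}$, summation by parts gives

$$\partial u_{\nu i}=\gamma_iu_{\nu i}+\sum_{l<i}\mu_{\nu l}u_{\nu l}. \tag{4}$$

Call the row *active* if $\mu_{\nu l}\ne0$ for some $l<k$. The end of an active row moves and is a port. So there are $y_\nu\ne0$ and $\mu_{\nu k}$ with

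$$y_\nu m=\sum_{l\le k}\mu_{\nu l}u_{\nu l}. \tag{5}$$

Fix one active row and omit its index. Let $l_1<\dots<l_q$ be the support of $\mu=(\mu_1,\dots,\mu_k)$, and note that $l_1<k$. If $l_q\le l_1+1$, then $m\in\operatorname{span}(u_{l_1},u_{l_1+1})=C_{u_{l_1+1}}$. For the second assertion it therefore suffices to exclude $l_q\ge l_1+2$.

**The step is the last one.** Every $u_i$ is then listed at least twice, which gives the first assertion. Applying (4) to the port $u_{l_1+1}$ gives $u_{l_1}\in\operatorname{span}(u_{l_1+1},m)$. By (5) and independence, this is impossible when $l_q\ge l_1+2$.

**The step is not the last one.** Let $H_i$ be the span of the current occupants of the file through $u_i$. Let $i(\nu)$ be the index at which this file crosses row $\nu$. The next step creates in this file an end $w_i=\sum_\nu\alpha_{\nu i}u_{\nu,i(\nu)}$, with nonzero $\alpha_{\nu i}\in\mathbb A$. By (4),

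$$\partial w_i\equiv\sum_{\nu\text{ active}}\alpha_{\nu i}\sum_{l<i(\nu)}\mu_{\nu l}u_{\nu l}\pmod{H_i}. \tag{6}$$

If two rows are active, their two ends move. If only one is, take $i=l_1+1$. The right side of (6) is then a nonzero multiple of $u_{l_1}$, which is outside $H_i$ by (G). So $w_i$ moves as well. This proves the first assertion.

Now suppose $l_q\ge l_1+2$. If $q=2$, let $J=\{l_1+1\}$. Otherwise let $J=\{l_2,l_4,\dots\}$, using the even subscripts less than $q$. Then $J\ne\varnothing$ and $q\le2|J|+2$. Deleting $J$ cuts $\{1,\dots,k\}$ into $|J|+1$ intervals, each of which meets the support of $\mu$.

We collect two kinds of linear relations among the $k^2$ current occupants.

- For each other active row $\nu$, equation (5) gives $\sum_l\mu_{\nu l}u_{\nu l}=(y_\nu/y)\sum_l\mu_lu_l$.
- For each $i\in J$, the end $w_i$ is a port. So the right side of (6) equals a multiple of $\sum_l\mu_lu_l$ plus a combination of the $k$ occupants spanning $H_i$.

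These relations are linearly independent. To see this, restrict their coefficient vectors to the positions of the fixed row outside $J$. A relation of the first kind becomes a multiple of $\mu$. The relation for $i\in J$ becomes a nonzero multiple of the truncation $(\mu_l\mathbb 1[l<i])_l$, plus a multiple of $\mu$. These truncations, followed by $\mu$, have strictly increasing nonempty supports. So no relation of the second kind takes part in a dependence. Those of the first kind are independent because each involves a row of its own.

Let $\kappa\ge|J|$ be the number of relations. Their coefficients lie in a field generated over $\mathbb A$ by the $q$ nonzero entries of $\mu$ and by $k+1$ further numbers per relation. Since $q\le4\kappa$, there are at most $(k+5)\kappa$ generators. The relations express $\kappa$ columns of $N$ in terms of the others. Property (G) therefore gives

$$bk^2\le(k+5)\kappa+b(k^2-\kappa).$$

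This contradicts $b=k+6$. □

#### 6.3.4 Alternatives with few free weights

For a gate $a$ of an alternative, let $C'_a$ be the span of its children's columns.

**Lemma 7.** *If $d(\mathbf F')\le d(\mathbf F)$, then equality holds, and:*

1. *The support of a gate's column is the set of inputs below it. No gate is proportional to an input, and every local gate lies below a root gate.*
2. *For every gate $a$ there is a nonzero $y\in\mathbb R^r$ such that, for each $m\in C'_a$, some derivation satisfies $\partial v_t=y_tm$ for all $t$. If $a$ is gate $t$ and has no parents, then $y$ is the $t$th unit vector.*

*Proof.* Scale gate $t$ so that its column is $v_t$. Working upward, scale each local gate so that one chosen outgoing weight is $1$. There remain $d(\mathbf F')+r$ weights, and the $v_t$ are polynomials in them. By (3), $d(\mathbf F')=d(\mathbf F)$, these weights are algebraically independent, and each occurs in some $v_t$. Every local gate has such a weight, so it lies below a root gate.

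A nonempty sum of path monomials in algebraically independent weights is nonzero. This gives the claim about supports. Every gate has at least two inputs below it, as one sees by descending to a gate whose children are all inputs. The first assertion follows.

For the second, let $y_t$ be the sum of the path monomials from gate $t$ to $a$, with the empty path counted as $1$. Then $y\ne0$. Given a child $c$ of $a$, choose the scaling so that $a\to c$ is not the edge set to $1$. This changes $y$ and $m_c$ only by nonzero factors. A derivation that is $1$ on this weight and $0$ on the others satisfies $\partial v_t=y_tm_c$. Linear combinations of these derivations give all of $C'_a$. □

#### 6.3.5 Proof of Theorem 2

Irreducibility follows from Lemma 1, and the first assertion from Lemma 7. Assume $d(\mathbf F')=d(\mathbf F)$. By Lemma 7, all gates and inputs are pairwise non-proportional. In particular, $\dim C'_a\ge2$ for every gate.

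**The roots have their true children.** Let gate $t$ have no parents, and let $c$ be a child of it. By Lemma 7, some derivation sends $v_t$ to $m_c$ and the other root columns to zero.

In each main block $j$, apply Lemma 6 to the gadget attached to $t$, taking for $m$ the part of $m_c$ in that block. Only the port attached to $t$ could move, so no port moves. Hence this part of $m_c$ is a multiple of $z_{tj}$, for every $j$. Distinct roots have different children in some block, so $c$ is not a root gate. It therefore represents a true child of $t$.

By the claim about supports, a parent of a root gate must be a root gate. A highest root gate with a root child would have no parents, which we have just excluded. So no root gate has a parent. All main blocks occur in $v_t$, so the children of gate $t$ represent exactly the true children of $t$.

Each observed variable of a main block is listed twice among the ports, so its input has at least two parents. The remaining inputs lie below no root gate, so they have no parents. Hence $O=\varnothing$.

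**Each local gate $a$ has $C'_a\subseteq C_w$ for some local latent $w$.** The space $C'_a$ is supported in one main block $j$. Let $m\in C'_a$ be nonzero and not proportional to any true column. Take the derivation from Lemma 7 and a root $t$ with $y_t\ne0$. The equations $\partial(\rho_{t'j}z_{t'j})=y_{t'}m$ show that Lemma 6 applies and that the port attached to $t$ moves. Hence $m$ lies in some $C_w$.

So $C'_a$ is covered by the spaces $C_w$ and finitely many one-dimensional spaces. A real vector space is not a finite union of proper subspaces, and the claim follows.

**Every chain variable is represented.** We prove the following by induction, treating parents before children. Each chain variable $u$ is represented by a gate $u'$ with $C'_{u'}=C_u$, and its children are represented strictly below $u'$.

Since $u$ has a parent, it is represented by a gate $u'$, either by the result on roots or by induction. Choose $w$ with $C'_{u'}\subseteq C_w$. Then $m_u\in C_u\cap C_w$, so Lemma 5 gives $w=u$ or $u\in\mathrm{Ch}(w)$. In both cases $w$ is a chain variable, and $C'_{u'}=C_w$.

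Let $a$ be a lowest gate, equal to or below $u'$, with $C'_a=C_w$. A child $c$ of $a$ lies in $C_w$, so it is not an input. By the choice of $a$, we have $C'_c\subseteq C_{\tilde w}$ for some $\tilde w\ne w$. By Lemma 5, $c$ represents a member of the triple of $w$. There are at least two such children, and they differ from $u'$. So the two members of this triple other than $u$ are represented strictly below $u'$.

If $w\ne u$, this places the gate of $w$ below $u'$. The induction hypothesis for $w$ places $u'$ below the gate of $w$, contradicting acyclicity. Hence $w=u$, which completes the induction.

**Conclusion.** Base variables are ports, so all true latent variables are now represented, and $\ell'\ge\ell$. If $\|\mathbf F'\|_0\le\|\mathbf F\|_0$, then $d(\mathbf F')=d(\mathbf F)$ gives $\ell'=\ell$. So there are no further gates.

The children of the gate of a chain variable $u$ lie in $C_u$, so they are the true children. The children of the gate of a base variable $z$ are supported in $\mathrm{Ch}(z)$. No other latent variable has such a support, by the choice of tags and Lemma 5. These children are therefore exactly the inputs in $\mathrm{Ch}(z)$.

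Thus the graphs agree. The children of each latent variable have independent columns, so the weights agree after rescaling. □

### 6.4 Proof of Theorem 3

**The graph.** Put $K=\lfloor n/8\rfloor$ and $h=\lfloor(\binom K2-9K)/16\rfloor$. Take $K$ main blocks of size three. The remaining observed variables form a set $Y$ of singleton blocks, with $5K\le|Y|\le5K+7$.

In each main block, let $u_1,u_2,u_3$ be the observed variables. For $4\le i\le h$, add a latent $u_i$ with children $u_{i-1}$ and $u_{i-3}$. The index differences within a triple are $1$, $2$ and $3$, each occurring once. So any two triples share at most one variable.

For each $i\le h$, take $16$ roots whose child in every main block is $u_i$. Give each root $t$ a further set $A_t\subseteq Y$ of children, so that:

- $|A_{t'}\setminus A_t|\ge K$ for all $t\ne t'$;
- every member of $Y$ belongs to at least $16$ of the sets.

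Independent uniformly random subsets have both properties with probability tending to one, by Hoeffding's inequality and a union bound.

There are $K(h-3)=\Omega(n^3)$ local latent variables. Every variable other than a root has at least $16$ root parents, and root $t$ has $\deg(t)\le7K$ children. Lemma 3 applies with $s=9$, since each $P_t$ already has dimension $\binom K2\ge r+9K$.

**Edges leaving root gates.** Consider the circuit of any alternative. Call a true edge $t\to u$ *lost* if no child of gate $t$ represents $u$. Let $L_t$ be the number of lost edges leaving $t$. We claim that

$$\text{gate }t\text{ has at least }\deg(t)+L_t/7\text{ children.} \tag{7}$$

Suppose first that gate $t$ has no root gate as a child. Each child is then supported in one block. The gate needs a child in every block that $v_t$ meets, and at least two wherever the true edge is lost. This gives (7).

Suppose instead that it has root children $t_1,\dots,t_q$, with $q\ge1$. The columns $v_t,v_{t_1},\dots,v_{t_q}$ together meet at least $\deg(t)+K$ blocks. Any combination $v_t-\sum_ic_iv_{t_i}$ with all $c_i\ne0$ vanishes on at most $q$ of these blocks. To see this, select in each block where it vanishes one of the root weights involved. The selected weights are rational functions of $c_1,\dots,c_q$ and the unselected true weights. By algebraic independence, there are at most $q$ of them.

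Each remaining block requires a child of its own. So gate $t$ has at least $q+(\deg(t)+K-q)=\deg(t)+K$ children. Since $L_t\le7K$, this again gives (7).

**Counting all edges.** Let $U$ consist of the true local latent variables and the members of $O$. If $u\in U$ is represented by a gate, that gate has at least two outgoing edges. Otherwise at least $15$ root edges into $u$ are lost, because an input belonging to $O$ has only one parent. These lost edges contribute at least $15/7>2$ to the sum of the bounds (7). Therefore

$$\|\mathbf F'\|_0+|O|\ \ge\ \sum_t\deg(t)+2|U|\ =\ \|\mathbf F\|_0+2|O|.$$

If $\|\mathbf F'\|_0\le\|\mathbf F\|_0$, then $O=\varnothing$ and all these estimates are equalities. Every local latent variable is represented by a gate with exactly two children, and there are no other local gates. No edge is lost, and every root gate has exactly its true children.

By Lemma 2, a local gate and its two children form a true triple. Two gates cannot use the same triple, since each would be a child of the other. The variable $u_i$ belongs only to the triples of $u_i$, $u_{i+1}$ and $u_{i+3}$, where these exist. Downward induction from $i=h$ shows that every gate uses its own triple. So the graphs agree, and the weights agree after rescaling, as before. □

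## 7 Conclusion and discussion

For generic weights and a given number of latent variables, heterogeneity and sparsity can identify $(\frac12-o(1))n^3$ latent variables, and no more than $n^3/2$. This exceeds the generic limit for an unstructured mixing matrix by a factor of about $n$.

The results concern exact covariances, and we make no claim about computation or sample size. They also rely on the alternative being heterogeneous. That condition requires at least $p$ domains. However, Theorems 2 and 3 use only $W(\mathbf F')=W(\mathbf F)$. They remain true if we ask only that the covariances span each model's own space $W$, and $\binom{n+1}2$ domains can achieve this.

We have not determined the leading constant for strong identification. When it is required for all heterogeneous variance matrices, Theorem 3 and Proposition 2 place the maximum between $cn^3$ and $(\frac15+o(1))n^3$.
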